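# Breaking the Factor of Two for Capacitated Network Design with Unit Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sources in an undirected network must be connected to one sink by cables of a fixed capacity $U$, at minimum total cost. For unit demands, Hassin, Ravi and Salman obtained the performance ratio $1+\rho$, where $\rho$ is the ratio available for Steiner trees, and the ratio 2 when every non-sink node is a source. The lower bounds behind these results cannot prove a ratio smaller than 2. We give a deterministic polynomial-time algorithm with ratio $2-1/1449$ for unit demands, or more generally splittable demands, in any graph and for any set of sources. The ratio becomes $2-1/527$ if every non-sink node is a source. For unsplittable demands of size at most $\varepsilon U$ we obtain $2-1/1449+\varepsilon/(1-\varepsilon)$, which is below 2 when $\varepsilon<1/1450$.

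**Key Words.** Network design, Approximation algorithm, Network loading, Single-sink flow.

## 1. Introduction

A local access network carries the traffic of many users to one gateway, and its capacity is bought in whole cables. In the *capacitated network design problem* (CND) the input is a connected undirected graph $G=(V,E)$ with nonnegative edge costs, a sink $t$, a set $S\subseteq V\setminus\{t\}$ of sources with positive integer demands $d_v$, and an integer $U$. Laying $k$ cables on an edge costs $k$ times the edge cost and provides capacity $kU$. We seek the cheapest installation in which all demands can reach $t$ simultaneously, each along one path. In the *splittable* version a demand may use several paths. For unit demands the two versions coincide, by the integrality of flows.

Salman et al. [SCRS] gave a constant-factor approximation. Hassin, Ravi and Salman [HRS] obtained the ratios $1+\rho$ for unit demands and $2+\rho$ for arbitrary demands, where $\rho$ is the ratio of a Steiner tree algorithm. One can take $\rho$ arbitrarily close to $\ln 4$ [BGRS], which gives 2.39 for unit demands; see [ST] for recent progress on $\rho$. When all non-sink nodes are unit sources, their ratio is 2. We know of no published improvement for unit demands other than through $\rho$. Related work treats several cable types [GMM], demands that must stay inside one cable on each edge [MN], and tree networks [NV].

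The number 2 is a limit of this approach, however well Steiner trees are approximated. The analysis of [HRS] uses two lower bounds. One is the cost of an optimal Steiner tree. The other is the *radial bound* $R=\sum_v d_v\,\mathrm{dist}(v,t)/U$. If $U+1$ unit sources lie together at distance 1 from the sink, both bounds are at most $1+1/U$, while the optimum is 2. The linear program that imposes the flow and connectivity constraints together also has value $1+1/U$.

We pass this limit, and we do so in the presence of non-source nodes. Our main result, Theorem 2.8, is a deterministic $(2-1/1449)$-approximation for unit or splittable demands. The constant has not been optimized.

The algorithm of [HRS] pays once for a tree and once for cables that go straight to the sink. To save, we must make the tree do part of the transport. We first show that a suitable Steiner tree already gives a ratio below 2 unless the optimum is close to $R$. In the remaining case we build a tree consisting mostly of paths that descend toward the sink, and we try to keep these paths half full.

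The obstacle is that a path may overflow by a tiny amount, shed one full cable, and continue almost empty. Diverting a random amount of flow at the first overflow repairs this, but it requires a second network to carry the diverted flow. The key observation is that an overflow exhibits a connected set of demand greater than $U$. Every feasible solution has two cables leaving such a set, so the second network can be charged to *half* of the optimal one.

The closest earlier work is that of Blauth, Traub and Vygen [BTV] on capacitated vehicle routing. From it we take the plan of treating separately the instances where the radial bound is nearly tight, and of covering their sources by nearly shortest walks. Our Lemma 2.3 is a version of the reductions to monotone paths in [BTV] and in Friggstad and Swamy [FS].

In vehicle routing, a nearly tight radial bound forces the demand into clusters that are cheap to connect. This fails in CND, because cables can exchange flow. For example, join $x_{j-1}$ to $x_j$ by $m+j$ parallel paths of length $1/m$, for $j=1,\dots,m$, and join $x_m$ to $t$ by an edge of length 1. Put demand $mU$ at $x_0$, and spread demand $U$ evenly over the midpoints of each bundle. Then $R=7m/2$, and the splittable optimum is at most $R+1/2$. The midpoints account for $3/7$ of $R$, yet connecting $U/2$ of their demand costs at least $1/4$, a constant fraction of their distance from $t$. We therefore cover the sources twice. Either the first cover is already good, or it shows where demand can be gathered to fill the second.

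Section 2 treats unit and splittable demands. Section 3 treats small unsplittable demands, and Section 4 treats sinks with opening costs. We do not obtain a ratio below 2 for unsplittable demands of arbitrary size.

## 2. Unit Demands

We solve the splittable problem, which includes unit demands. Divide all demands by $U$, so that a cable has capacity 1, and set $d_v=0$ for $v\notin S$. Let $c(u,v)$ be the distance in $G$. A cable is an arc $a=(u,v)$, laid along a shortest path at cost $c_a=c(u,v)$.

The *height* of $v$ is $h(v)=c(v,t)$, so $R=\sum_v d_vh(v)$. The *drop* of $a=(u,v)$ is $\Delta_a=h(u)-h(v)$, and $|\Delta_a|\le c_a$. The *detour* of a walk that ends at $t$ is its length minus the height of its first node.

An *express cable* carries exactly one unit from a node directly to $t$. The *net cost* of a cable $a$ with load $r_a$ is $c_a-r_a\Delta_a$, which is zero for an express cable. Flow conservation gives $\sum_a r_a\Delta_a=R$ in every solution. Hence

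$$\text{cost of a solution}=R+\text{total net cost of its cables}.\tag{1}$$

Order $S\cup\{t\}$ by height, breaking ties arbitrarily but keeping $t$ lowest. The words "lower" and "lowest" refer to this order. The *price* $p(v)$ of a source is the least $\lambda$ such that some lower node can be reached from $v$ by steps of length at most $\lambda$ within $S\cup\{t\}$.

A *spine* is a strictly descending sequence of nodes of $S\cup\{t\}$ that leads from a source, its *top*, to $t$. All its arcs have nonnegative drop. For a family of spines, let

- $B$ be the total height of the tops,
- $Y$ be the total detour, and
- $P$ be the total price of the sources that lie on no spine.

The *comb* of the family is the following tree, directed toward $t$. Give each spine its own copies of its nodes, except for the common root $t$. For each source on a spine, choose one copy as its *home*. Then add a cheapest forest on $S\cup\{t\}$ that connects each remaining source to a home or to $t$. Each remaining source is its own home. The arcs of this forest are the *teeth*.

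The algorithm builds four solutions with the help of two procedures, given after it. The coefficients in its objectives come from the proof of Lemma 2.7.

**Algorithm COMB**

*Step 1 (a tree).* Find a cheapest collection of trees, each joining two or three nodes of $S\cup\{t\}$, such that these pairs and triples connect $S\cup\{t\}$. Route on a spanning tree $T$ of their union. This is Solution 1.

*Step 2 (the first comb).* Find a family of spines minimizing $27B+46Y+79P$, and let $K_1$ be its comb. Put each demand at its home and drain $K_1$. This is Solution 2. Record the load $r_a$ of each arc and the number $e_x$ of express cables starting at each node $x$. Let $e(v)$ be the sum of $e_x$ over the copies $x$ of $v$.

*Step 3 (the second comb).* Begin again, with no cables and with the demands at their homes in $K_1$.

1. Lay cables on the set $Q$ consisting of the teeth of $K_1$ and its spine arcs with $r_a>1/2$. Send $r_a$ along each tooth and $r_a-1/2$ along each of these spine arcs. For each source, pool the amounts left at its copies.
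2. Find a family of spines, each with a *feeder* in $S\cup\{t\}$, such that each source $v$ is the feeder of at most $e(v)$ spines. Minimize $5B+8Y+14P+11Z$, where $Z$ is the total distance from the feeders to their tops. Let $K_2$ be the comb. Call a spine *fed* if its feeder is not $t$.
3. For each fed spine, lay a cable from the feeder to the top and send $1/2$ along it.
4. Put what remains at each source at its home in $K_2$, and drain $K_2$. This is Solution 3.

*Step 4 (diverting flow).* The *fork* of a fed spine is its first node, if any, at which an express cable starts in Solution 3. Let $F\subseteq S$ be the set of locations of the forks.

1. Find a spanning tree of $F\cup\{t\}$, directed toward $t$, of minimum weight under
$$w(u,v)=c(u,v)-\tfrac12\bigl(h(u)-h(v)\bigr).$$
2. For $\xi\in(0,1)$, repeat Step 3 with the same spines and feeders, but set aside the amount $\xi$ at each fork just before that node is processed. Put these amounts on the new tree and drain it.
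3. The result for the best $\xi$ is Solution 4.

*Final step.* Install the cheapest of the four solutions in $G$, and compute an integral routing of the original demands by a maximum flow computation.

**Procedure to drain a directed tree.** Lay one cable on every arc, and process the nodes other than $t$ from the leaves toward the root. Suppose a node holds the amount $y>0$, including what its children have sent. It starts $\lceil y\rceil-1$ express cables and sends the remainder, which lies in $(0,1]$, to its parent. A node holding nothing sends nothing.

**Procedure to route on a tree $T$.** List the sources in depth-first order from $t$, and give them consecutive half-open intervals of lengths $d_v$ on the real line. For an offset $\xi\in(0,1)$, start one express cable at $v$ for each point of $\xi+\mathbb Z$ in the interval of $v$. Lay one cable on every edge of $T$ to carry the surplus or deficit of the subtree below it. Use the best $\xi$.

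The sources of a subtree occupy one interval, so its surplus or deficit is less than 1. For uniform $\xi$, the expected number of express cables at $v$ is $d_v$. Thus routing on $T$ is feasible and costs at most $c(T)+R$. This is the bound of [HRS], derived by the shifting argument of [HR].

We start the analysis with two properties of the prices, which are known cost shares for spanning trees (see [NMT]).

**Lemma 2.1.** *(a) The teeth of a comb cost at most $P$.*

*(b) Suppose a walk on $S\cup\{t\}$ starts at $u$ and visits no node lower than $u$. Then its length is at least the total price of the sources other than $u$ that it visits.*

**Proof.** Let $G_\lambda$ be the graph on $S\cup\{t\}$ joining the pairs at distance at most $\lambda$. A source $v$ has $p(v)>\lambda$ exactly when it is the lowest node of its component in $G_\lambda$.

(a) By Kruskal's algorithm, the cost of the teeth is the integral over $\lambda\ge0$ of the number of components of $G_\lambda$ that contain neither $t$ nor a spine node. The lowest node of such a component lies on no spine and has price greater than $\lambda$. So the integral is at most $P$.

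(b) The visited sources $v\ne u$ with $p(v)>\lambda$ lie in distinct components of $G_\lambda$, none of which contains $u$. The walk enters each of these components by a step longer than $\lambda$. Integrate over $\lambda$. ∎

**Lemma 2.2.** *Algorithm COMB constructs four feasible solutions in polynomial time.*

**Proof.** All loads lie in $[0,1]$. We must check that the amounts used in Steps 3 and 4 are available.

Compared with Solution 2, Step 3.1 omits the express cables and lowers the load of each spine arc $a$ by $\min(r_a,1/2)$. A node $x$ off the spines is therefore left with $e_x$. A spine node $x\ne t$, with outgoing arc $a$ and incoming spine arc $a'$, is left with

$$e_x+\min(r_a,\tfrac12)-\min(r_{a'},\tfrac12),$$

where $r_{a'}=0$ at a top. If $e_x=0$, then $r_a\ge r_{a'}$ and this amount is nonnegative. If $e_x\ge1$, it is at least $e_x-1/2\ge e_x/2$. So each source $v$ pools at least $e(v)/2$, which suffices for Step 3.3. In Step 4, each fork holds more than 1 before $\xi$ is removed.

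The collection in Step 1 can be found by weighted graphic matroid parity [PS], which has a deterministic polynomial-time algorithm [IK].

The spines are found by minimum cost flow. Use the acyclic graph of descending arcs on $S\cup\{t\}$, and charge each arc its detour $c_a-\Delta_a$. Replace each source $v$ by two parallel arcs, one of capacity 1 and cost $-p(v)$, the other uncapacitated and free. Flow may enter at any source $v$ at cost $h(v)$. In Step 3.2 it first passes through a feeder, subject to that feeder's bound, and pays the distance to $v$. Multiply each kind of cost by its coefficient in the objective. Integral flows then correspond to families of spines, and the minimum flow cost differs from the minimum objective by a constant. Deleting a spine whose sources all lie on other spines does not increase the objective, so we limit the flow value to $|S|$.

The tree in Step 4 is a minimum weight arborescence [E1]. Numbers of express cables are stored in binary. In Steps 1 and 4 the cost changes with $\xi$ only when one of polynomially many quantities $y+k\xi$, with $k$ an integer and $|k|\le|S|$, crosses an integer. It suffices to try one $\xi$ in each of the resulting open intervals. ∎

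Fix an optimal solution whose flow is acyclic. Let $A^*$ be its multiset of cables, with loads $f_a\in(0,1]$. Define its total detour $D$, the cost $I$ of its idle capacity, and a combination $W$ of the two:

$$D=\sum_{a\in A^*}c_af_a-R,\qquad I=\sum_{a\in A^*}c_a(1-f_a),\qquad W=D+2I.$$

Then $D,I\ge0$ and $\mathrm{OPT}=R+D+I$.

A *rounding* is a random set $g\subseteq A^*$ with two properties. First, $\Pr[a\in g]=f_a$ for each cable $a$. Second, at each $v\ne t$, the out-degree minus the in-degree of $g$ is a number $b_v\in\{\lfloor d_v\rfloor,\lceil d_v\rceil\}$. Roundings exist, because every flow is a convex combination of integral flows obtained by rounding each arc value up or down.

The set $g$ decomposes into paths to $t$, of which $b_v$ start at $v$. Let $M$ be the digraph consisting of $A^*$ and the reversal of every cable outside $g$. Then

$$\mathbb E\sum_v b_vh(v)=R,\qquad \mathbb E\,c(g)=R+D,\qquad \mathbb E\,c(A^*\setminus g)=I,\qquad \mathbb E\,c(M)=R+W.\tag{2}$$

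**Lemma 2.3.** *Every rounding yields a random family of spines, with $b_v$ tops at each source $v$, such that $\mathbb EB=R$, $\mathbb EY\le W$ and $\mathbb EP\le W$.*

**Proof.** The digraph $M$ is connected and contains $S\cup\{t\}$. Adding $b_v$ arcs from $t$ to each $v$ makes it Eulerian. Remove the added arcs from an Euler tour. This leaves walks to $t$ that cover $M$, with $b_v$ of them starting at $v$. If no arcs were added, take the single closed walk from $t$. By (2), the expected total detour of the walks is $W$.

Take one walk and shortcut its nodes outside $S\cup\{t\}$. Let $u_0$ be its first node, and let $u_1,\dots,u_k$ be the successive nodes that are lower than all earlier ones. Then $u_k=t$. Unless $u_0=t$, the sequence $u_0,\dots,u_k$ is a spine whose detour is at most that of the walk.

The step that first reaches $u_{i+1}$ begins at a node not lower than $u_i$, so its length is at least $h(u_i)-h(u_{i+1})$. These steps have total length at least $h(u_0)$. Removing them leaves subwalks whose total length is at most the detour of the walk. Each subwalk starts at some $u_i$ and visits no lower node. By Lemma 2.1(b), the visited sources other than $u_0,\dots,u_k$ have total price at most the detour. Summing over the walks proves the lemma. ∎

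The next proof adapts the decomposition of Steiner trees into small components [Z], [BD]. The additional point is that only cables outside $g$ need to be duplicated.

**Lemma 2.4.** *Solution 1 costs at most $2R+D+\frac53I$.*

**Proof.** By (2), it suffices to construct, for each outcome $g$, a collection as in Step 1 of cost at most $c(g)+\frac53c(A^*\setminus g)$.

Take copies of the paths of $g$ that are disjoint except at the root $t$. Attach all other nodes of the optimal network by a forest of cables from $A^*\setminus g$, and call these *side edges*. Represent each source by a new leaf, attached to one of its copies by a side edge of cost zero. Delete all nodes with no such leaf below them.

Every node other than $t$ has at most one child edge that is not a side edge, and only side edges occur below a side edge. Split nodes using edges of cost zero, and suppress nodes with one child. In this way each branch at $t$ becomes a binary tree in which every right edge, and everything below it, is made of side edges. We treat the branches separately, each with its own copy of $t$.

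For an internal node $x\neq t$, let $\pi(x)$ be the path that goes right once and then left until it reaches a leaf. For a leaf, let $\pi(x)$ be the trivial path. These paths are edge-disjoint and use only side edges. Their total cost $\Pi$ is therefore at most $c(A^*\setminus g)$.

For each internal node $x$, and for each copy $x$ of $t$, let $C(x)$ consist of the edges from $x$ to its children $y$ together with the paths $\pi(y)$. Each $C(x)$ joins two nodes of $S\cup\{t\}$. Their total cost is the cost of the tree plus $\Pi$.

If $y$ is an internal child of $x$, we can replace $C(x)$ and $C(y)$ by $(C(x)\setminus\pi(y))\cup C(y)$. This tree joins three nodes of $S\cup\{t\}$, and the replacement saves $c(\pi(y))$. The edges $xy$ of this kind form a forest of maximum degree 3, which is a union of three matchings. Making the replacements along the best matching saves at least $\Pi/3$.

Each resulting tree joins one leaf from each of the subtrees immediately below its node or matched pair, together with $t$ if it contains a copy of $t$. Induction from the leaves shows that the collection connects $S\cup\{t\}$. Its cost is at most $c(g)+c(A^*\setminus g)+\frac23\Pi$, as required. ∎

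Write $B_i,Y_i,P_i$ for the parameters of $K_i$, and $Z$ for the feeder distance found in Step 3.2. The transport done by the spines in Solution 2 is

$$\Theta=\sum_{a\text{ a spine arc of }K_1}r_a\Delta_a.$$

**Lemma 2.5.** *The two families of spines satisfy*

$$27B_1+46Y_1+79P_1\le27R+125W,\tag{3}$$

$$5B_2+8Y_2+14P_2+11Z\le5R+22W+11(\Theta+Y_1+P_1).\tag{4}$$

**Proof.** Inequality (3) follows from Lemma 2.3, since the minimum of the objective is at most its expectation.

For (4) we construct a rounding together with feeders. Take the optimal network and a disjoint copy of $K_1$, whose root we call $t'$. Reverse every arc $a$ of $K_1$ and give it flow $r_a$. From a new origin, send $e_x$ to each node $x\ne t'$ of $K_1$, and send to $t'$ the total load of the arcs that entered it. From the home of each source $v$, send $d_v$ to the node $v$ of the optimal network. Together with $f$, this is a flow from the origin to $t$.

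Round this whole flow at random, moving each arc value to its floor or ceiling and preserving its expectation. On $A^*$ we obtain a rounding. On the reversed comb we obtain paths, $b_v$ of which end at the home of $v$. At most $e_x$ of these paths start at any node $x\ne t'$.

Use the starting nodes of these paths as feeders for the spines of Lemma 2.3. This choice is allowed in Step 3.2. By the triangle inequality and Lemma 2.1(a), its expected feeder distance is at most

$$\sum_{a\in K_1}r_ac_a\le\Theta+Y_1+P_1.$$

Taking the expectation of the objective gives (4). ∎

The *head* of a fed spine is its part from the top to the fork, or the whole spine if it has no fork. In Solutions 3 and 4, every arc of a head has load at least $1/2$. Let $L$ be the total drop of the heads, and let $A$ be the weight of the tree found in Step 4.1. The following lemma is where we use more than the two classical lower bounds.

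**Lemma 2.6.** $A\le\frac14R+\frac12W+c(Q)+Z+L+Y_2+P_2$.

**Proof.** Let $J$ be the undirected multigraph on $V$ formed by $Q$, the feeder cables, the heads, and the teeth of $K_2$. Then

$$c(J)\le c(Q)+Z+(L+Y_2)+P_2.$$

Take a rounding, and let $H$ consist of $M$ and both orientations of every edge of $J$.

*Claim. At least two arcs of $H$ leave every set $X\subseteq V\setminus\{t\}$ that meets $F$.*

By feasibility, at least $\lceil d(X)\rceil$ cables of $A^*$ leave $X$, and all of them belong to $M$. Since $X$ contains a source, this number is at least 1. If an edge of $J$ crosses the boundary of $X$, it provides a second arc. Otherwise, consider a fork located in $X$. It holds more than one unit, all of which has travelled from its sources along cables of $J$ only. Those sources lie in $X$. Hence $d(X)>1$, and two cables of $A^*$ leave $X$. This proves the claim.

We now use two theorems, in the combination familiar from [BFJ].

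- *Splitting off* [F], [J]. Suppose every node of a digraph has equal in-degree and out-degree. For every arc $(s,y)$ there is an arc $(x,s)$ such that replacing the two by $(x,y)$ preserves the maximum number of arc-disjoint paths from $u$ to $v$, for all $u,v\ne s$.
- *Packing arborescences* [E2]. If every node other than $t$ has two arc-disjoint paths to $t$, then there are two arc-disjoint spanning trees directed toward $t$.

Add $b_v$ arcs from $t$ to each $v$, so that all degrees in $H$ are balanced. Give weight zero to every arc leaving $t$, and weight $w$ to the others. The function $w$ is nonnegative and satisfies the triangle inequality, so splitting off at a node $s\ne t$ never increases the total weight. Since $w(u,v)+w(v,u)=2c(u,v)$, the total weight is initially at most

$$c(M)-\tfrac12\sum_v b_vh(v)+2c(J).$$

By (2), this has expectation $\frac12R+W+2c(J)$.

Split off all arcs at the nodes outside $F\cup\{t\}$, discarding loops. By the claim and Menger's theorem, every node of $F$ still has two arc-disjoint paths to $t$. So the remaining digraph contains two arc-disjoint spanning trees of $F\cup\{t\}$ directed toward $t$. Neither uses an arc leaving $t$, and each has weight at least $A$. Thus $2A\le\frac12R+W+2c(J)$. ∎

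**Lemma 2.7.** *The cheapest of Solutions 2, 3 and 4 costs at most $\left(2-\frac1{66}\right)R+\frac{148}{33}W$.*

**Proof.** Let $N_i$ be the net cost of Solution $i$. The net cost of any cable is at most twice its cost, so

$$N_2\le B_1+Y_1-\Theta+2P_1.\tag{5}$$

A spine arc in $Q$ has $r_a>1/2$, and hence $c_a\le(c_a-\Delta_a)+2r_a\Delta_a$. Its net cost in Step 3 is at most $c_a$. Writing $N_Q$ for the net cost of $Q$, we obtain

$$c(Q)\le Y_1+2\Theta+P_1,\qquad N_Q\le Y_1+2\Theta+2P_1.\tag{6}$$

A feeder cable has load $1/2$, so its net cost is at most $3/2$ times its cost. Put $N_0=N_Q+\frac32Z+Y_2+2P_2$. Since the heads have load at least $1/2$,

$$N_3\le N_0+B_2-\tfrac12L.\tag{7}$$

For Solution 4, let $\xi$ be uniform in $(0,1)$. A spine arc below a fork has a load in $(0,1]$ that is congruent modulo 1 to a constant minus $\xi$. An arc of the new tree has a load in $(0,1]$ congruent to $k\xi$, where $k\ge1$ is the number of forks in its subtree. All these loads are uniformly distributed and have mean $1/2$.

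The new tree therefore has expected net cost $A$. A fed spine has expected net cost at most its detour plus half the height of its top. A spine that is not fed may cost another half of that height. But its feeder is $t$, so this height is counted in $Z$ although no feeder cable is laid, and the term $\frac32Z$ pays for it. The best $\xi$ does at least as well as the average, so

$$N_4\le N_0+\tfrac12B_2+A.\tag{8}$$

Combine (7), (8) and Lemma 2.6. The terms in $L$ cancel:

$$4N_3+2N_4\le6N_Q+2c(Q)+(5B_2+8Y_2+14P_2+11Z)+\tfrac12R+W.$$

Substituting (4) and (6) gives

$$4N_3+2N_4\le\tfrac{11}2R+23W+27\Theta+19Y_1+25P_1.$$

Now add 27 times (5), which cancels $\Theta$, and apply (3):

$$27N_2+4N_3+2N_4\le\tfrac{11}2R+23W+(27B_1+46Y_1+79P_1)\le\tfrac{65}2R+148W.$$

The weights on the left sum to 33. Hence one of the three net costs is at most $\frac{65}{66}R+\frac{148}{33}W$, and (1) completes the proof. ∎

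**Theorem 2.8.** *Algorithm COMB is a deterministic $(2-1/1449)$-approximation algorithm for CND with unit demands, and for splittable CND with arbitrary integer demands.*

**Proof.** Feasibility and running time follow from Lemma 2.2. The original demands and the installed capacities are integers, so an integral routing exists. It sends each unit demand along one path.

Average the bounds of Lemmas 2.4 and 2.7 with weights $461/483$ and $22/483$. Since $W=D+2I$, the output costs at most

$$\frac{2897}{1449}R+\frac{1679}{1449}D+\frac{2897}{1449}I\le\Bigl(2-\frac1{1449}\Bigr)\mathrm{OPT}.\qquad∎$$

**Corollary 2.9.** *For unit or splittable demands, Algorithm COMB has ratio $2-1/527$ when every non-sink node is a source.*

**Proof.** The optimal network now contains a spanning tree of $G$, whose edges form an admissible collection in Step 1. So Solution 1 costs at most $\mathrm{OPT}+R=2R+D+I$. Average this bound and that of Lemma 2.7 with weights $461/527$ and $66/527$. The result is $(1053R+757D+1053I)/527$. ∎

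## 3. Integer Demands

We return to the requirement that each demand follow one path. We use a theorem of Dinitz, Garg and Goemans [DGG]: a single-sink flow in a digraph can be converted in polynomial time into a routing with one path per source, while increasing the load of each arc by at most the largest demand.

Keep the cable capacity normalized to 1, and suppose that $d_v\le\varepsilon<1$ for all $v$. We would like to reserve room $\varepsilon$ in every cable. Theorem 2.8 cannot simply be applied with capacity $1-\varepsilon$, because this may double the optimum. We therefore allow the heads to use the full capacity where it is safe.

The *catchment* of a node of $K_2$ is the set of sources from which it can be reached by the moves of Step 3. These moves follow cables of $Q$, pool the copies of a source, enter $K_2$ at a home or by a feeder cable, and follow arcs of $K_2$.

**Algorithm SMALL-DEMANDS**

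1. Run Steps 1–4 of Algorithm COMB, measuring all amounts in units of $1-\varepsilon$, with the following change.
2. On a fed spine, let the fork be the first node other than $t$ that holds more than one such unit *and* whose catchment has true demand greater than 1. Each spine node before the fork passes on all that it holds. If there is no fork, this applies to the whole spine.
3. Apply the theorem of [DGG] to the cheapest of the four solutions. For this purpose keep the copies of nodes distinct, represent each cable by an arc, and represent transfers between copies by free arcs.

**Theorem 3.1.** *Suppose all demands are at most $\varepsilon U$, where $\varepsilon<1$. Then Algorithm SMALL-DEMANDS routes every demand on one path, respects all capacities, and has ratio*

$$2-\frac1{1449}+\frac{\varepsilon}{1-\varepsilon}.$$

*This is less than 2 whenever $\varepsilon<1/1450$.*

**Proof.** Before the conversion, every cable outside the heads has true load at most $1-\varepsilon$. Any cable with such a load remains feasible after the conversion. If a head arc has a larger load, then by the definition of the fork the catchment of its tail has demand at most 1. No other source can reach that arc, so it also remains feasible. Each route maps to a walk in $G$, from which we remove cycles.

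Define $R$, $D$ and $I$ from an optimal splittable solution with the true capacity 1. Its cost is at most the unsplittable optimum. With loads measured in the new units, the term $R$ becomes $R/(1-\varepsilon)$ in (1) and in the bound for routing on a tree. The bounds on $c(T)$ and on the net costs remain valid, after three checks.

First, in Lemma 2.5, multiply the flows on the reversed comb and on the arcs from the origin by $1-\varepsilon$. They then deliver the true demands to the optimal network. After rounding, at most $e_x$ paths start at $x$, and the bound on the expected feeder distance still holds.

Second, in Lemma 2.6, the catchment of a fork is connected to it by $J$ and has true demand greater than 1. This is exactly what the claim requires.

Third, head arcs may now have loads above 1 in the new units. Lemma 2.7 uses only that their loads are at least $1/2$ and their drops are nonnegative.

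The bound in Theorem 2.8 therefore grows by at most $R\varepsilon/(1-\varepsilon)$, and $R\le\mathrm{OPT}$. ∎

For larger demands, applying [DGG] directly to the output of Algorithm COMB gives a guarantee with overload.

**Corollary 3.2.** *For arbitrary integer demands, one can find in polynomial time an installation of cost at most $(2-1/1449)\,\mathrm{OPT}$ and a single-path routing that exceeds the capacity of each edge by at most the largest demand.*

## 4. Extensions

Hassin, Ravi and Salman also study a model without a prescribed sink. Any node $v$ may absorb traffic, at a charge $q_v$ for each block of $U$ units or part of a block. Following their reduction, add a new sink $t$ and join each $v$ to it by an edge of cost $q_v$. In an acyclic routing no flow leaves $t$, so the cables on the new edges correspond exactly to the blocks bought. Theorems 2.8 and 3.1 therefore hold for this model, with the same ratios and the same restrictions on the demands.

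We leave open whether a ratio below 2 is possible for unsplittable demands of arbitrary size without overloading any edge.
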